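# A Short Convergence Proof for Chaotic Iterations with Weak Regular Multisplittings of a Monotone Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bru, Elsner, and Neumann introduced two chaotic versions of the parallel multisplitting method for $Ax=b$. Their main theorem says that the fully asynchronous version converges if $A$ is monotone, the splittings are weak regular, and each processor updates the host at least once in any $T$ consecutive steps. We prove this theorem by a single induction on the step number, comparing the error with an explicit vector formed from the masking matrices and the times of the processors' latest updates. The proof gives a geometric error bound which does not depend on the masks. After one substitution it also gives convergence when each processor is only required to update infinitely often.

## 1. INTRODUCTION

In the multisplitting method of O'Leary and White (1985), $k$ processors and a host cooperate to solve a real nonsingular system of order $n$,

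$$Ax=b. \tag{1.1}$$

The $l$th processor is given a splitting

$$A=M_l-N_l,\qquad \det M_l\neq0, \tag{1.2}$$

and a diagonal *masking* matrix $E_l$, where

$$E_l\geqslant0,\qquad \sum_{l=1}^kE_l=I. \tag{1.3}$$

The matrix $A$ is *monotone* if $A^{-1}\geqslant0$, and a splitting is *weak regular* if $M_l^{-1}\geqslant0$ and $M_l^{-1}N_l\geqslant0$. Under these assumptions Bru, Elsner, and Neumann (1988) studied two ways of reducing idle time:

*Model A:* The processors report to the host together, but they may take different numbers of local steps between reports.

*Model B:* The processors report one at a time, and their results may be based on outdated components.

Model A is easily dealt with. The main result of that paper, Theorem 2.2, concerns Model B, where a step need not reduce the maximum norm of the error. The original proof passes to $R^{nT}$ and follows individual components through products of $2T-1$ block matrices.

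Shorter proofs can be drawn from the theory of asynchronous maximum norm contractions, which goes back to Chazan and Miranker (1969), Baudet (1978), and El Tarazi (1982). See Frommer and Szyld (2000) for a survey and Bru et al. (1995) for applications to multisplittings. The arguments known to us have two layers.

- The nested box method (Bertsekas, 1983; Bertsekas and Tsitsiklis, 1989a) shows that the iterates eventually pass from one box into the next and stay there. It then uses induction over the boxes. A familiar variant first proves boundedness and then passes to an upper limit.
- Feyzmahdavian and Johansson (2014, 2023) reduce the iteration to a scalar delay inequality for the norm of the error. They then solve this inequality by a separate lemma on sequences.

The proof given here has one layer. Let $\tau_l(t)$ be the time of the latest report of processor $l$. For a suitable positive vector $v$ and a suitable $\lambda<1$, the bound

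$$|x^{(t)}-A^{-1}b|\leqslant\sum_{l=1}^k\lambda^{\tau_l(t)}E_lv \tag{1.4}$$

is preserved by every single step of Model B, and one chain of vector inequalities verifies this. There is no enlarged space, division of time into stages, auxiliary delay inequality, or distinction between updated and idle components.

The vector $v$ is the one used by Bru, Elsner, and Neumann. Latest update times, and induction against a decaying envelope, are standard devices; the closest work is that of Bertsekas and Tsitsiklis (1989b) and of Feyzmahdavian and Johansson (2023, Lemmas 3.1 and 3.3). What we have not found elsewhere is the average (1.4), in which the masks serve as weights.

Section 2 contains the models and the proofs, which use no outside results. In Section 3 we specialize to the methods of Ostrowski and of Chazan and Miranker.

## 2. CONVERGENCE OF THE TWO MODELS

Inequalities and absolute values are understood entrywise, and $y\gg0$ means that all entries of $y$ are positive. We assume (1.2) and (1.3) throughout, and we write

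$$\xi=A^{-1}b,\qquad H_l=M_l^{-1}N_l,\qquad F_l(x)=H_lx+M_l^{-1}b.$$

Then $F_l(x)-\xi=H_l(x-\xi)$. In both models $e^{(t)}=x^{(t)}-\xi$ denotes the error.

**MODEL A.** Given $x^{(0)}$ and integers $\mu_{l,t}\geqslant0$, compute

$$x^{(t)}=\sum_{l=1}^kE_lF_l^{\mu_{l,t}}(x^{(t-1)}),\qquad t=1,2,\ldots,$$

where the powers denote composition.

The following standard lemma is the only place where monotonicity and weak regularity are needed.

**LEMMA 2.1.** *If $A$ is monotone and the splittings* (1.2) *are weak regular, then there exist $v\gg0$ and $0\leqslant\beta<1$ such that*

$$|H_l|v\leqslant\beta v,\qquad l=1,\ldots,k. \tag{2.1}$$

*Proof.* Let $u=(1,\ldots,1)^T$. The nonnegative matrices $A^{-1}$ and $M_l^{-1}$ have no zero rows. Hence $v=A^{-1}u\gg0$ and $v-H_lv=M_l^{-1}Av=M_l^{-1}u\gg0$. As $H_l\geqslant0$, we may take $\beta=\max_{l,p}(H_lv)_p/v_p$. ∎

From now on $v$ is multiplied by a positive constant so that $|e^{(0)}|\leqslant v$. This does not affect (2.1). We first include, for completeness, the result on Model A, with essentially its original proof.

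**THEOREM 2.1.** *Let $A$ be monotone and the splittings* (1.2) *weak regular. If $\min_l\mu_{l,t}\geqslant1$ for infinitely many $t$, then Model A converges to $\xi$ from every $x^{(0)}$.*

*Proof.* If $|e^{(t-1)}|\leqslant cv$, then $|e^{(t)}|\leqslant c\sum_lE_l|H_l|^{\mu_{l,t}}v$. By (1.3) and (2.1) this is always at most $cv$, and for infinitely many $t$ it is at most $\beta cv$. ∎

In the second model, $i_t\in\{1,\ldots,k\}$ is the processor which updates the host at step $t\geqslant1$.

**DEFINITION 2.1.** The sequence $\{i_t\}$ is *admissible* if it takes each of the values $1,\ldots,k$ infinitely often. It is *regulated*, with constant $T$, if any $T$ consecutive terms include all these values. For $t\geqslant0$, let $\tau_l(t)$ be the largest $s\leqslant t$ with $i_s=l$, and let $\tau_l(t)=0$ if there is no such $s$.

**MODEL B.** Given $x^{(0)}$ and $\{i_t\}$, compute

$$x^{(t)}=(I-E_l)x^{(t-1)}+E_lF_l(z^{(t)}),\qquad l=i_t,\quad t=1,2,\ldots. \tag{2.2}$$

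Each component of $z^{(t)}$ is the corresponding component of some $x^{(s)}$ with $\tau_l(t-1)\leqslant s\leqslant t-1$. The choice of $s$ is arbitrary and may differ from component to component.

This is the scheme (2.14)–(2.15) of Bru, Elsner, and Neumann, indexed by $t=j+r_j$. Their iterates with negative indices all equal $x^{(0)}$, so they need not be listed separately. We can now prove their main theorem, together with an error bound.

**THEOREM 2.2.** *Let $A$ be monotone, the splittings* (1.2) *weak regular, and $\{i_t\}$ regulated with constant $T$. Then Model B converges to $\xi$ from every $x^{(0)}$. More precisely, with $v$ and $\beta$ as above,*

$$|e^{(t)}|\leqslant\lambda^{t-T}v,\qquad\text{where}\quad\lambda=\Big(\frac{1+\beta}{2}\Big)^{1/(2T)}<1.$$

*Proof.* Put

$$w^{(t)}=\sum_{l=1}^k\lambda^{\tau_l(t)}E_lv.$$

Since $t-T<\tau_l(t)\leqslant t$, it follows from (1.3) that

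$$\lambda^tv\leqslant w^{(t)}\leqslant\lambda^{t-T}v. \tag{2.3}$$

We show by induction that $|e^{(t)}|\leqslant w^{(t)}$. This holds for $t=0$, as $w^{(0)}=v$.

For $t\geqslant1$, write $l=i_t$, $j=\tau_l(t-1)$, and $c=\lambda^{t-2T}$. The components of $z^{(t)}$ date from times $s\geqslant j\geqslant t-T$. So the induction hypothesis, (2.3), and the choice of $\lambda$ give

$$|z^{(t)}-\xi|\leqslant cv,\qquad w^{(t-1)}\geqslant\lambda^tv,\qquad 2\lambda^t=(1+\beta)c,\qquad\lambda^j\leqslant c. \tag{2.4}$$

Now $e^{(t)}=(I-E_l)e^{(t-1)}+E_lH_l(z^{(t)}-\xi)$ and $0\leqslant E_l\leqslant I$. Using (2.1) and the four relations (2.4), one in each line, we obtain

$$
\begin{aligned}
|e^{(t)}|&\leqslant(I-E_l)w^{(t-1)}+\beta cE_lv\\
&\leqslant w^{(t-1)}+(\beta c-\lambda^t)E_lv\\
&=w^{(t-1)}+(\lambda^t-c)E_lv\\
&\leqslant w^{(t-1)}+(\lambda^t-\lambda^j)E_lv=w^{(t)}.
\end{aligned}\tag{2.5}
$$

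The last equality holds because step $t$ changes $\tau_l$ from $j$ to $t$ and leaves the other update times unchanged. ∎

We add three remarks. The first two cover the weakenings of the hypotheses which Bru, Elsner, and Neumann state after their theorem.

(i) *Admissibility suffices for convergence, even with unbounded delays.* This is to be expected from the general theory cited in Section 1. Here it follows by replacing $\lambda^t$ with a more slowly decaying sequence.

Let $\{i_t\}$ be admissible. Allow the components of $z^{(t)}$ to date from any times $s$ with $a(t)\leqslant s\leqslant t-1$, where the integers $a(t)\geqslant0$ are nondecreasing and tend to infinity. The numbers $m(t)=\min_l\tau_l(t)\leqslant t$ are also nondecreasing and tend to infinity, and Model B is covered by $a(t)=m(t-1)$. Define

$$\sigma(t)=m(a(t)),\qquad\phi(0)=1,\qquad\phi(t)=\frac{1+\beta}{2}\,\phi(\sigma(t))\quad(t\geqslant1).$$

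As $\sigma$ is nondecreasing and $\sigma(t)<t$, the positive sequence $\phi$ is nonincreasing by induction. As $\sigma(t)\to\infty$, its limit $L$ satisfies $L=\frac{1+\beta}{2}L$, so $L=0$.

Now put $w^{(t)}=\sum_l\phi(\tau_l(t))E_lv$ and $c=\phi(\sigma(t))$. In place of (2.3) we have

$$\phi(t)v\leqslant w^{(t)}\leqslant\phi(m(t))v.$$

Moreover, $m(s)\geqslant\sigma(t)$ for $s\geqslant a(t)$, and $j\geqslant m(t-1)\geqslant\sigma(t)$. Hence (2.4) and (2.5) hold with $\phi(t)$ and $\phi(j)$ in place of $\lambda^t$ and $\lambda^j$. Thus $|e^{(t)}|\leqslant\phi(m(t))v\to0$.

(ii) Both theorems and remark (i) hold for any splittings which satisfy (2.1) with some $v\gg0$ and $0\leqslant\beta<1$. The proofs are unchanged.

(iii) The original proof reduces the error bound by the factor $1-(1-\beta)\delta$ every $2T-1$ steps, where $\delta$ is the smallest positive entry of the masks. That estimate is better than ours when $\delta=1$, but it degenerates as $\delta\to0$. Theorem 2.2 gives the factor $(1+\beta)/2$ every $2T$ steps for all masks, because (2.5) credits each update in proportion to its mask.

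## 3. TWO ILLUSTRATIONS: FREE STEERING AND CHAOTIC RELAXATION

Suppose that all processors use the same splitting, with iteration matrix $H$, and that the spectral radius of $|H|$ is less than one. With $u=(1,\ldots,1)^T$, the vector $v=\sum_{r\geqslant0}|H|^ru$ satisfies $v\gg0$ and $v-|H|v=u$. So (2.1) holds and remark (ii) applies.

For the free steering method of Ostrowski (1961), partition $A$ into $k\times k$ blocks with nonsingular diagonal blocks. Let $H$ be the block Jacobi matrix, let $E_l$ be the projection on the $l$th block of coordinates, and take $z^{(t)}=x^{(t-1)}$ in (2.2). If $\rho(|H|)<1$, then remark (i) with $a(t)=t-1$ gives convergence for every admissible sequence.

For the chaotic relaxation of Chazan and Miranker (1969), write $A=I-B$. Take $k=n$, $M_l=I$, and $N_l=B$, and let $E_l$ be the projection on the $l$th coordinate. The components of $z^{(t)}$ may come from any of the preceding $T$ iterates. If $\rho(|B|)<1$, then remark (i) with $a(t)=\max\{0,t-T\}$ gives convergence for every admissible sequence. This is the sufficiency part of their theorem.

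In both examples the masks do not overlap, and the comparison vector expresses the classical principle that each block of the error is controlled by the time of its latest update. For overlapping masks, Section 2 shows that it is enough to average these bounds with the masks as weights.
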